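# Estimating the latent $R^2$ without survey weights: minimax bounds and a critical prevalence for case–control samples under the Semiparametric Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Semiparametric Gaussian Copula (SGC), the latent $R^2$ of a binary outcome and a continuous predictor is a function of the Area Under the Curve (AUC) and the prevalence. Dey and Zipunnikov showed that single-participant survey weights suffice to estimate it. We determine what is lost when these weights are also unavailable. We consider case–control samples with a limiting case fraction in $(0,1)$, a nonnegative latent correlation, an AUC bounded away from one, and a prevalence known only to lie in an interval $I$ of positive length. We prove three results: i) the ROC curve alone identifies the latent $R^2$, and also the prevalence if the correlation is positive; ii) there is a critical prevalence $p_*\approx0.074$ such that the minimax absolute error for the latent $R^2$ has order $n^{-1/2}$, $n^{-3/8}$ or $n^{-1/3}$, according as $\{p_*,1-p_*\}$ avoids the closure of $I$, meets only its boundary, or meets its interior; iii) in the last case, which includes $I=(0,1)$, we find the exact asymptotic minimax constant. The lower bounds hold for all estimators, and the upper bounds use only ranks.

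## 1. Introduction

AUC measures how well a continuous predictor separates cases from controls, but not how much variation it explains. Dey & Zipunnikov (2019) connected these two notions through the SGC of Fan et al. (2017). In this model the outcome is a dichotomized normal variable, and the predictor is an unknown increasing function of a second normal variable. The latent $R^2$, denoted $R_l^2$, is the squared correlation of the two normal variables. It is a known function of AUC and the prevalence $p$. Dey and Zipunnikov also reduced the design information needed in a complex survey from pairwise weights to single-participant weights.

We ask whether the weights can be removed altogether. They cannot if selection may depend on the predictor in an unknown way, as we show in Section 6. We therefore study case–control sampling, where selection depends only on the outcome. There AUC needs no weighting, and the role of the weights is to supply $p$.

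Existing methods take $p$ from outside the sample. This is true of the liability-scale $R^2$ in genetics (Wray et al., 2010; Lee et al., 2012) and of the design-based pseudo-$R^2$ of Lumley (2017). Under a logistic model with an unrestricted predictor distribution, $p$ is not identified (Prentice & Pyke, 1979). Recent work recovers it from unlabelled data or external summaries (Quan et al., 2024; Shi et al., 2024). Other parametric links can identify it (Cosslett, 1981), but that argument uses the scale of the predictor, which SGC leaves unknown.

The closest work on slow rates concerns a single sample. On the latent scale, each class follows the hidden-truncation distribution of Arnold et al. (1993). In its skew-normal special case the information matrix is singular at independence, and the shape parameter is estimated at rate $n^{-1/6}$ (Chiogna, 2005; see Rotnitzky et al., 2000, for the general theory). Our slowest rate also comes from a third cumulant. With two classes, however, a second-order term is available, and whether it suffices depends on the prevalence. To our knowledge, this dependence and the resulting minimax bounds are new.

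We first bridge $R_l^2$ to the shape of the ROC curve. We then give three applications: identification without weights, minimax rates for every prevalence interval, and an exact minimax constant. The last two assume that AUC is bounded away from one. The slow rate comes from pairs of prevalences, which we call twins, whose ROC curves agree to second order although their values of $R_l^2$ differ by a fixed factor.

Section 2 describes the sampling scheme, and Section 3 derives the bridge. Section 4 states the main results. Section 5 gives numerical values, and Section 6 discusses the assumptions. Proofs are in the Appendix.

## 2. ROC Curve and Case–Control Sampling

Let $Y$ be a binary outcome with $p=P(Y=1)$, and let $X$ be a continuous predictor with distribution function $F_y$ given $Y=y$. We observe independent random samples of size $n_0$ from $F_0$ and size $n_1$ from $F_1$. Throughout,
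$$
n=\frac{n_0n_1}{n_0+n_1}\to\infty,\qquad \frac{n_1}{n_0+n_1}\to\lambda\in(0,1).
$$
The survey weights of a case and a control are proportional to $p/n_1$ and $(1-p)/n_0$. Knowing their ratio is therefore the same as knowing $p$. Knowing it within given bounds restricts $p$ to an interval $I$, and having no information corresponds to $I=(0,1)$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We write the ROC curve in normal-deviate coordinates as
$$
q(x)=\Phi^{-1}\big[F_0\{F_1^{-1}(\Phi(x))\}\big].\tag{1}
$$
This function is unchanged by increasing transformations of $X$. The AUC is $A=\int\Phi\{q(x)\}\phi(x)\,dx$. The classical binormal model corresponds to an affine $q$.

## 3. Semiparametric Gaussian Copula

### 3.1. The model

**Definition 1.** The pair $(Y,X)$ follows SGC with latent correlation $r$ and threshold $\Delta$ if $Y=1\{U>\Delta\}$ and $X=f(V)$, where $(U,V)$ is standard bivariate normal with correlation $r$, and $f$ is continuous and strictly increasing.

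Thus $p=\Phi(-\Delta)$ and $R_l^2=r^2$. We assume that $X$ is oriented so that $0\le r<1$, and put $s=(1-r^2)^{1/2}$.

Let $\mu_y,v_y,k_y$ be the first three cumulants of $U$ given $Y=y$. Then $0<v_y<1$, and $V$ has conditional mean $r\mu_y$ and conditional variance $\sigma_y^2=s^2+r^2v_y$. Define
$$
a=\frac{r(\mu_1-\mu_0)}{\sigma_0},\qquad b=\frac{\sigma_1}{\sigma_0}.
$$
The standardized mean difference $a$ measures the strength of the predictor. We use $\theta=(a,\Delta)$ as the parameter.

### 3.2. Bridging the latent $R^2$ and the ROC curve

Let $H_2(x)=x^2-1$ and $H_3(x)=x^3-3x$. Put
$$
w(\Delta)=\frac{\Phi(\Delta)\Phi(-\Delta)}{\phi(\Delta)},\qquad \kappa=2(w')^2-ww''.
$$

**Lemma 1.** Under SGC,
$$
R_l^2=\frac{a^2w^2}{1+a^2w^2(1-v_0)},\qquad b^2=1+a^2w'.\tag{2}
$$
Moreover, as $a\to0$ with $x$ and $\Delta$ fixed,
$$
q_\theta(x)=a+bx+\frac{a^3}{6}\kappa(\Delta)H_2(x)+O(a^4).\tag{3}
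$$

For a weak predictor, then, $R_l^2$ depends on the prevalence through $w^2$, while the slope of the ROC curve reveals $w'$. The next lemma shows that $w'$ is not one-to-one.

**Lemma 2.** The function $w$ is even, $w'<0$ on $(0,\infty)$, and $w'(\Delta)\to0$ as $\Delta\to\infty$. There is a number $\Delta_*>1$ such that $w''<0$ on $[0,\Delta_*)$, $w''>0$ on $(\Delta_*,\infty)$, and $w'''(\Delta_*)>0$.

Both lemmas are proved in Appendix A.1.

**Definition 2.** The *critical prevalence* is $p_*=\Phi(-\Delta_*)$. Two distinct thresholds $\Delta,\Delta^\dagger$, or their prevalences, are *twins* if $w'(\Delta)=w'(\Delta^\dagger)$.

Numerically, $\Delta_*\approx1.45$ and $p_*\approx0.074$. Each prevalence in $(p_*,1/2)$ has exactly one twin, which lies in $(0,p_*)$. The picture is symmetric about $1/2$.

To cover arbitrarily rare outcomes, we add a single threshold $\infty$, the common limit of $\Delta\to\pm\infty$. At this point we set $w=w'=\kappa=R_l^2=0$ and $q_\theta(x)=a+x$. The thresholds then form a circle $\mathbb T$, with coordinate $t=\operatorname{sgn}(\Delta)/\Delta^2$ near $\infty$. The twin of $0$ is $\infty$. We fix a Riemannian distance $d$ on $\mathbb T$.

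## 4. Applications

Fix an interval $I\subset(0,1)$ of positive length and a bound $\bar A\in(1/2,1)$. Let $K$ be the closure in $\mathbb T$ of $\{\Delta:\Phi(-\Delta)\in I\}$. Let $\Theta$ be the set of parameters with $\Delta\in K$ and $A\le\bar A$.

We write $\|\cdot\|$ for the supremum norm on $J=[-M,M]$, where $M\ge1$ is fixed. Positive constants $c,C$ may depend on $I,\bar A,\lambda,M$ and may change from line to line. Bounds involving $n$ hold for all large $n$.

### 4.1. Latent $R^2$ without survey weights

Define
$$
D(\theta,\tilde\theta)=|a-\tilde a|+a^2|w'(\Delta)-w'(\tilde\Delta)|+a^3d(\Delta,\tilde\Delta).
$$

**Theorem 1.** Under SGC, the restriction of $q$ to any interval of positive length determines $R_l^2$. If $r>0$, it also determines $p$. Moreover,
$$
\|q_\theta-q_{\tilde\theta}\|\ge cD(\theta,\tilde\theta)\qquad(\theta,\tilde\theta\in\Theta).\tag{4}
$$

The proof is in Appendix A.3.

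Let $\hat q$ be (1) computed from the two empirical distribution functions and clipped to $[-B,B]$, where $B=1+\sup_\Theta\|q_\theta\|$. Choose
$$
\hat\theta\in\arg\min_{\theta\in\Theta}\|\hat q-q_\theta\|,
$$
and obtain $\hat R_l^2$ from (2). This estimator depends only on ranks. Minimum-distance fitting of the empirical ROC curve goes back to Hsieh & Turnbull (1996) for the binormal model.

### 4.2. Minimax rates

The minimax risk is
$$
\mathcal R_n(I)=\inf_{\check R}\ \sup_{p\in I,\ A\le\bar A,\ f}E|\check R-R_l^2|,
$$
where the infimum is over all estimators. Let $\mathcal R_n^r(I)$ be the corresponding risk for $r$.

**Theorem 2.** The risks have the following exact orders, which are attained by $\hat R_l^2$ and its square root.

| Case | The set $\{p_*,1-p_*\}$ | $\mathcal R_n(I)$ | $\mathcal R^r_n(I)$ |
|---|---|---|---|
| (i) | avoids the closure of $I$ | $n^{-1/2}$ | $n^{-1/4}$ |
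| (ii) | meets the boundary of $I$ but not its interior | $n^{-3/8}$ | $n^{-1/4}$ |
| (iii) | meets the interior of $I$ | $n^{-1/3}$ | $n^{-1/6}$ |

For example, knowing that $p<0.05$ permits uniform root-$n$ estimation of $R_l^2$. Knowing that $0.05<p<0.10$ does not.

The next result gives the error at each signal strength.

**Proposition 1.** For every $I$, uniformly over $p\in I$, $A\le\bar A$ and $f$,
$$
E|\hat R_l^2-R_l^2|\le C\min\Big(a^2,\frac1{a\sqrt n}\Big)+\frac Cn .
$$
In case (iii) there is an $a_0>0$ such that, for each $a\in(0,a_0]$, every estimator satisfies
$$
\sup_{p\in I,\ f}E|\check R-R_l^2|\ge c\min\Big(a^2,\frac1{a\sqrt n}\Big),
$$
even if $a$ is known.

Both results are proved in Appendix A.4.

For comparison, when $p$ is fixed and known, inverting the AUC bridge estimates $r$ at rate $n^{-1/2}$. The relative error for $R_l^2$ then vanishes once $na^2\to\infty$. Without weights, in case (iii), a uniformly vanishing relative error requires $na^6\to\infty$.

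### 4.3. The exact constant

A dagger denotes evaluation at $\Delta^\dagger$. The following lemma measures how hard it is to tell twins apart.

**Lemma 3.** Let $\Delta,\Delta^\dagger$ be finite twins, and let $na^6\to L\in(0,\infty)$. For each $\eta>0$, the transformations $f$ can be chosen, depending on $n$, so that the laws $P_n,P_n^\dagger$ of the data under $(a,\Delta)$ and $(a,\Delta^\dagger)$ satisfy
$$
\liminf_{n\to\infty}\int\min(dP_n,dP_n^\dagger)\ge2\Phi\big\{-|\kappa-\kappa^\dagger|\sqrt{L/24}\big\}-\eta .
$$

The hardest pair of twins determines the whole minimax risk.

**Theorem 3.** In case (iii),
$$
\lim_{n\to\infty}n^{1/3}\mathcal R_n(I)=c_0\,\Gamma(I),
$$
where
$$
c_0=24^{1/3}\max_{x>0}x^{2/3}\Phi(-x)\approx0.564,\qquad
\Gamma(I)=\sup_{\text{twins }p,\,p^\dagger\in I}\frac{|w^2-(w^\dagger)^2|}{|\kappa-\kappa^\dagger|^{2/3}}\in(0,\infty).
$$
The limit is the same if only rank-based estimators are allowed.

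The proofs are in Appendix A.5. The limit depends on neither $\bar A$ nor $\lambda$.

## 5. Numerical illustration

Table 1 lists three pairs of twins. The third column is the limiting ratio of their values of $R_l^2$ as $a\to0$. The last column is $24\{\Phi^{-1}(0.95)\}^2/(\kappa-\kappa^\dagger)^2$. By Lemma 3, if $na^6$ tends to a smaller limit, no test between the twins can keep both error probabilities below $5\%$ for all $f$.

*Table 1. Twin prevalences (rounded values).*

| $p$ | $p^\dagger$ | $(w/w^\dagger)^2$ | $\lvert\kappa-\kappa^\dagger\rvert$ | Necessary $na^6$ |
|---|---|---|---|---|
| 0.100 | 0.052 | 1.2 | 0.019 | 170,000 |
| 0.159 | 0.023 | 1.8 | 0.052 | 24,000 |
| 0.300 | 0.0012 | 4.0 | 0.094 | 7,400 |

For scale, $a=1$ corresponds to an AUC near $0.76$. The NHANES sample analysed by Dey and Zipunnikov, with 321 deaths among 3069 participants, has $n\approx287$.

As $p\uparrow1/2$, its twin tends to zero. Since $w(0)^2=\pi/8$ and $\kappa(0)=(4-\pi)/8$, the limit in Theorem 3 for $I=(0,1)$ is at least
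$$
\frac{c_0\,\pi}{2(4-\pi)^{2/3}}\approx0.98 .
$$
We have not proved that this limiting pair attains the supremum.

## 6. Discussion

Under SGC and case–control sampling, weights are not needed to identify $R_l^2$. When the prevalence may lie on either side of $p_*$ or of $1-p_*$, however, no estimator recovers the root-$n$ rate that weights provide.

Two of our restrictions cannot simply be dropped. The first is that selection does not depend on the predictor. Take any two parameters with $r>0$, and set $X=(rV-\Delta)/s$ in each population. Both then have $P(Y=1\mid X)=\Phi(X)$. If $g,\tilde g$ are the two densities of $X$, the selection probabilities $\min(1,\tilde g/g)$ and $\min(1,g/\tilde g)$ give the sampled pairs the same law. So $R_l^2$ is not identified.

The second is the bound on AUC when $I$ reaches zero. Fix $r\in(0,1)$ and let $p\to0$. Then $A\to1$ by (A4) below. Take $X$ to be the average of the two conditional distribution functions of $V$, evaluated at $V$. The case and control densities of $X$ sum to $2$ on $(0,1)$, and the case mean $A/2+1/4$ tends to $3/4$. The two densities therefore converge in $L^1$ to the uniform densities on $(1/2,1)$ and $(0,1/2)$, whatever the value of $r$. Uniform consistency is then impossible.

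Our upper bounds rely on the exact shape of the ROC curve under SGC, and we make no claim about their robustness. The lower bounds remain valid in any larger model. Multivariate predictors and ties remain to be studied.

## Appendix: Technical details and proofs

Since $q$ and the ranks do not depend on $f$, we take $X=V$ except when constructing lower bounds. The class densities are then
$$
f_1(v)=\frac{\phi(v)}{p}\Phi\Big(\frac{rv-\Delta}{s}\Big),\qquad
f_0(v)=\frac{\phi(v)}{1-p}\Phi\Big(\frac{\Delta-rv}{s}\Big).\tag{A1}
$$
For two parameters under comparison, we abbreviate
$$
\delta_a=|a-\tilde a|,\qquad \delta_1=|w'(\Delta)-w'(\tilde\Delta)|,\qquad \delta_2=|\kappa(\Delta)-\kappa(\tilde\Delta)|,\qquad d=d(\Delta,\tilde\Delta).
$$

### A.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\ell=\log\{\Phi/(1-\Phi)\}$. This function is odd and $\ell'=1/w$. The cumulant generating functions of $U$ given $Y=1$ and given $Y=0$, evaluated at $u$, differ by $\ell(u-\Delta)$ plus a constant. Hence
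$$
\mu_1-\mu_0=1/w,\qquad v_1-v_0=w'/w^2,\qquad k_1-k_0=\kappa/w^3.\tag{A2}
$$
Thus $a=r/(w\sigma_0)$. Substituting $\sigma_0^2=1-r^2(1-v_0)$ and $\sigma_1^2-\sigma_0^2=r^2w'/w^2$ gives (2).

Let $g_y$ and $G_y$ be the density and distribution function of $(V-r\mu_y)/\sigma_y$ given $Y=y$. By (A1), $g_y$ is bounded by a Gaussian function, and every parameter derivative of $\log g_y$ is bounded by a polynomial in $x$. Both bounds are locally uniform in $(r,\Delta)$. Therefore $\sqrt{g_y}$ is a smooth $L^2$-valued function of the parameters. The same holds after location and scale parameters are added.

Write $V=rU+sZ$, with $Z$ standard normal and independent of $U$. The characteristic function of $g_y$ at $u$ is
$$
e^{-u^2/2}\{1+(iu)^3r^3k_y/6+O(r^4)\}.
$$
For small $r$, its derivatives in $r$ are bounded by polynomials times $e^{-u^2/4}$, so Fourier inversion may be differentiated. This gives $g_y=\phi(1+r^3k_yH_3/6)+O(r^4)$ pointwise. Since $r=aw+O(a^3)$, Taylor's formula in $L^2$ yields
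$$
\sqrt{g_y}=\sqrt\phi+a^3u_y(a,\Delta),\qquad u_y(0,\Delta)=w^3k_yH_3\sqrt\phi/12,\tag{A3}
$$
where $u_y$ is a smooth $L^2$-valued function for finite $\Delta$.

Squaring and integrating gives $G_y=\Phi-a^3w^3k_yH_2\phi/6+O(a^4)$. Now
$$
q(x)=\Phi^{-1}\big[G_0\{a+b\,G_1^{-1}(\Phi(x))\}\big],
$$
and $b=1+O(a^2)$. Together with (A2), this proves (3). ∎

*Proof of Lemma 2.* We use the identity (Owen, 1956)
$$
\Phi(\Delta)\Phi(-\Delta)=\frac1\pi\int_0^1\frac{e^{-\Delta^2(1+u^2)/2}}{1+u^2}\,du .
$$
Both sides equal $1/4$ at zero and have derivative $\phi(1-2\Phi)$. It follows that
$$
w(\Delta)=\sqrt{2/\pi}\int_0^1\frac{e^{-\Delta^2u^2/2}}{1+u^2}\,du .
$$
So $w$ is even, $w'<0$ on $(0,\infty)$, $w''(0)<0$, and both $w$ and $w'$ vanish at infinity.

For $\Delta>0$, differentiate twice and substitute $z=\Delta u$ to obtain
$$
Q(\Delta):=\sqrt{\pi/2}\,\Delta(1+\Delta^2)w''(\Delta)=\int_0^\Delta z^2(z^2-1)e^{-z^2/2}\,\frac{\Delta^2+1}{\Delta^2+z^2}\,dz .
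$$
This is negative for $\Delta\le1$ and tends to $\sqrt{2\pi}$ at infinity. For $\Delta\ge1$,
$$
Q'(\Delta)=\frac{\Delta^4-1}{2}e^{-\Delta^2/2}+2\Delta\int_0^\Delta\frac{z^2(z^2-1)^2e^{-z^2/2}}{(\Delta^2+z^2)^2}\,dz>0 .
$$
Hence $Q$ has exactly one positive zero, which is simple and exceeds one. ∎

### A.2. Regularity over all prevalences

The full parameter space is $\mathcal D=\{(a,\Delta)\in[0,\infty)\times\mathbb T:R_l^2<1\}$, with $R_l^2$ given by (2). Write the remainder in (3) as $a^4\rho_\theta(x)$.

**Lemma A1.**

(a) The function $q_\theta(x)$ is continuously differentiable on $\mathcal D\times\mathbb R$. The functions $w^2$, $w^2(1-v_0)$, $w'$ and $\kappa$ are Lipschitz on $\mathbb T$. On compact subsets of $\mathcal D$, $\rho_\theta(x)$ is bounded and Lipschitz in $\theta$, uniformly in $x\in J$.

(b) The set $\Theta$ is compact and contains $[0,a_0]\times K$ for some $a_0>0$.

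(c) On $\mathbb T$, $d\le C(\delta_1+\delta_2)$.

(d) On $K$, $d\le C\delta_1$ in case (i) and $d^2\le C\delta_1$ in case (ii). In both cases $|w(\Delta)-w(\tilde\Delta)|\le C\delta_1^{1/2}$.

*Proof.* (a) Everything is smooth at finite $\Delta$. Consider either side of $\infty$ and put $\tau=\Delta^{-2}$. Below, smooth means infinitely differentiable up to $\tau=0$, and flat means smooth with all derivatives, including the value, vanishing there.

One class is now rare, and its probability $\Phi(-|\Delta|)$ is flat. In that class $|U|=|\Delta|+W/|\Delta|$, where $W$ has density $e^{-z-\tau z^2/2}/N(\tau)$ on $z>0$. The normalizer $N$ is smooth and $N(0)=1$. Since $w=\tau^{1/2}\Phi(|\Delta|)N(\tau)$, the functions $w^2$, $w'$ and $\kappa$ are smooth in $\tau$, with
$$
w^2=\tau+O(\tau^2),\qquad w'=-t+O(t^2),\qquad \kappa=O(t^2).
$$
In the rare class $v_y=\tau\operatorname{var}(W)$. In the other class $\mu_y$ and $1-v_y$ are flat. So, by (2), $r$ is $\tau^{1/2}$ times a smooth function of $(a,\tau)$.

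In the rare class,
$$
V=r\mu_y+sZ\pm(r/|\Delta|)(W-EW).
$$
The three coefficients are smooth, and the last is $O(\tau)$. Conditioning on $W$ shows that $F_y(v)$ is smooth and equals $\Phi\{(v-r\mu_y)/\sigma_y\}+O(\tau^2)$. The identity $pF_1+(1-p)F_0=\Phi$ shows that the other class distribution is $\Phi$ plus a flat function.

By the implicit function theorem, $q$ is smooth on each side of $\infty$, and
$$
q_\theta(x)=a+bx+O(t^2)=a+x-a^2tx/2+O(t^2).
$$
Its first derivatives from the two sides therefore agree. Expansion (3) and Taylor's integral formula in $a$ show that $\rho$ is smooth on each side, including at $a=0$. It vanishes at $t=0$ from both sides. A continuous, piecewise smooth function is locally Lipschitz, which proves (a).

(b) The AUC is continuous on $\mathcal D$ and equals $1/2$ at $a=0$. This gives the second claim. For finite $\Delta$, Chebyshev's inequality and $\sigma_y\le1$ give
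$$
1-A\le2w^2/r^2.\tag{A4}
$$
So $r\le Cw$ on $\Theta$, and $r$ is small when $|\Delta|$ is large. For bounded $\Delta$, $A\to1$ uniformly as $r\to1$. Hence $r$ is bounded away from one on $\Theta$, and $a\le r/(ws)$ is bounded. At $\Delta=\infty$, $A=\Phi(a/\sqrt2)$, so $a$ is bounded there too. Thus $\Theta$ is a closed subset of a compact subset of $\mathcal D$.

(c) The map $(w',\kappa)$ is $C^1$ on $\mathbb T$. Finite twins have opposite signs of $w''$ and hence different values of $\kappa$. Also $\kappa(0)>0=\kappa(\infty)$. So the map is injective. The derivative of $w'$ on $\mathbb T$ vanishes only at $\pm\Delta_*$, where $\kappa'=-ww'''\ne0$. An injective $C^1$ immersion of a circle has a Lipschitz inverse.

(d) In these cases $K$ lies in one of the two closed arcs with endpoints $\pm\Delta_*$. On each arc $w'$ is strictly monotone, so by compactness it suffices to check the bounds locally.

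Away from $\pm\Delta_*$ we have $d\le C\delta_1$. Since $w^2$ is Lipschitz, also $|w(\Delta)-w(\tilde\Delta)|\le Cd^{1/2}$. On one side of $\pm\Delta_*$, integrating $w''$ from its simple zero gives $d^2\le C\delta_1$, and there $|w(\Delta)-w(\tilde\Delta)|\le Cd$. ∎

### A.3. Proof of Theorem 1

*Identification.* The function $q$ is real analytic in $x$, so its restriction to an interval determines it everywhere. Let $r>0$ and let $\Delta$ be finite. As $v\to\infty$, (A1) gives
$$
1-F_1(v)\sim\frac{\Phi(-v)}p,\qquad \log\{1-F_0(v)\}=-\frac{(v-r\Delta)^2}{2s^2}+O(\log v).
$$
Hence $\Phi^{-1}\{F_1(v)\}=v+o(1)$ and $\Phi^{-1}\{F_0(v)\}=(v-r\Delta)/s+o(1)$. Therefore
$$
q(x)=\frac{x-r\Delta}{s}+o(1)\qquad(x\to\infty).
$$
This asymptote has slope greater than one and determines $r$ and $\Delta$. At all remaining points of $\mathcal D$ we have $R_l^2=0$ and $q(x)=a+x$. So $q$ always determines $R_l^2$, and it determines $\theta$ whenever $a>0$.

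*Nondegeneracy.* We show that no nonzero directional derivative of $\theta\mapsto q_\theta$ vanishes on $J$ when $a>0$. At $\Delta=\infty$ the partial derivatives are $1$ and $-a^2x/2$, which are linearly independent.

For finite $\Delta$, use the coordinates $\alpha=r/s>0$ and $\beta=\Delta/s$. Put $z=\alpha v-\beta$, and let a dot denote a directional derivative. If $\dot q=0$ on $J$, then $\dot F_0/f_0=\dot F_1/f_1$ on an interval. By analyticity this holds for all $v$. Up to additive constants,
$$
\frac{\dot f_1}{f_1}=\dot z\,\frac{\phi(z)}{\Phi(z)},\qquad \frac{\dot f_0}{f_0}=-\dot z\,\frac{\phi(z)}{\Phi(-z)} .
$$
As $v\to\infty$, we have $-f_1'/f_1\sim v$, $-f_0'/f_0\sim(1+\alpha^2)v$ and $\phi(z)/\Phi(-z)\sim\alpha v$.

Apply l'Hôpital's rule to $-\dot F_y(v)/f_y(v)=\int_v^\infty\dot f_y/f_y(v)$. For $y=1$ the limit is zero. For $y=0$ it is infinite if $\dot\alpha\ne0$, and equals $\alpha\dot\beta/(1+\alpha^2)$ otherwise. Hence $\dot\alpha=\dot\beta=0$.

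*Stability.* First suppose $a,\tilde a\le a_0$, with $a_0$ small. Lemma A1(a) and (3) give, uniformly on $J$,
$$
q_\theta-q_{\tilde\theta}=(a-\tilde a)+\{b(a,\Delta)-b(a,\tilde\Delta)\}x+\frac{a^3}6\{\kappa(\Delta)-\kappa(\tilde\Delta)\}H_2+O(a_0\delta_a+a^4d).
$$
The functions $1,x,H_2$ are linearly independent on $J$. By (2), the coefficient of $x$ is at least $ca^2\delta_1$ in absolute value. Thus
$$
\|q_\theta-q_{\tilde\theta}\|\ge c(\delta_a+a^2\delta_1+a^3\delta_2)-Ca_0D .
$$
By Lemma A1(c), the first term is at least $cD$. This proves (4) once $a_0$ is small enough.

Now suppose that (4) fails among pairs with $\max(a,\tilde a)\ge a_0$. Since $D\le C(\delta_a+d)$, there is a sequence of distinct pairs with $\|q_\theta-q_{\tilde\theta}\|/(\delta_a+d)\to0$. By compactness and identification, both members converge along a subsequence to the same point, at which $a>0$. Their normalized differences in a local chart converge along a further subsequence. The limit is a nonzero direction with $\dot q=0$ on $J$, which contradicts nondegeneracy. ∎

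### A.4. Proofs of Theorem 2 and Proposition 1

*Upper bounds.* Put $\epsilon=n^{-1/2}$, $\xi=\|\hat q-q_\theta\|/\epsilon$ and $O_\theta=F_0\circ F_1^{-1}$. We may write
$$
\hat F_0\circ\hat F_1^{-1}=E_0\circ O_\theta\circ E_1^{-1},\tag{A5}
$$
where $E_0,E_1$ are empirical distribution functions of independent uniform samples.

The Dvoretzky–Kiefer–Wolfowitz inequality states that $P\{\sup_u|E_y(u)-u|>z\}\le2e^{-2n_yz^2}$ (Massart, 1990). The same bound holds for $E_y^{-1}$. The functions $O_\theta$, $\theta\in\Theta$, are bounded and uniformly Lipschitz on a neighbourhood of $\Phi(J)$. The clipped $\Phi^{-1}$ is also Lipschitz. Consequently
$$
\sup_\Theta E\xi^4\le C.\tag{A6}
$$

Theorem 1 gives $D=D(\theta,\hat\theta)\le C\xi\epsilon$. By (2) and Lemma A1(a),
$$
|\hat R_l^2-R_l^2|\le C(aD+D^2+a^2d)\le C(D+a^2d),\tag{A7}
$$
because $a$ and $D$ are bounded. The definition of $D$ and Lemma A1(d) give
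$$
a^2d\le
\begin{cases}
CD&\text{in case (i)},\\
C\min(aD^{1/2},D/a)\le CD^{3/4}&\text{in case (ii)},\\
C\min(a^2,D/a)\le CD^{2/3}&\text{in every case}.
\end{cases}
$$
Taking expectations proves the three upper bounds for $R_l^2$. Considering $D\le a$ and $D>a$ separately gives $aD\le C\min(a^2,D/a)+D^2$. This proves the upper bound of Proposition 1.

For $r$ in case (iii), use $|\hat r-r|\le|\hat R_l^2-R_l^2|^{1/2}$. In cases (i) and (ii), (2) and Lemma A1(d) give
$$
|\hat r-r|\le C(\delta_a+a\delta_1^{1/2}+a^3d)\le CD^{1/2}.
$$

*Lower bounds.* Choose $X=(V-r\mu_0)/\sigma_0$. The control and case densities are
$$
\pi_0(x)=g_0(x),\qquad \pi_1(x)=b^{-1}g_1\{(x-a)/b\}.\tag{A8}
$$
Take $a,\tilde a\le a_0$ and thresholds in a fixed bounded set. By (A3) and smoothness in location and scale,
$$
\|\sqrt{\pi_y}-\sqrt{\tilde\pi_y}\|_2\le C(\delta_a+|b-\tilde b|+a^3d)\le CD .
$$
If $D\le C\epsilon$, the Hellinger affinity of the two laws $P,\tilde P$ of the data is therefore bounded away from zero. The overlap $\int\min(dP,d\tilde P)$ is at least half the squared affinity, so it too is bounded away from zero. For any target $\psi$ and estimator $\check\psi$, the triangle inequality gives Le Cam's two-point bound
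$$
E|\check\psi-\psi|+\tilde E|\check\psi-\tilde\psi|\ge|\psi-\tilde\psi|\int\min(dP,d\tilde P).\tag{A9}
$$

It remains to choose pairs with prevalences in $I$ and $D\le C\epsilon$. Near $\pm\Delta_*$ we have $(w^2)'\ne0$. So, for small $a$ and two thresholds near the same critical point, (2) gives
$$
|R_l^2(a,\Delta)-R_l^2(a,\tilde\Delta)|\ge ca^2|\Delta-\tilde\Delta|.\tag{A10}
$$

In case (i), fix $\Delta$ and a small $a>0$, and take $\tilde a=a+\epsilon$. The values of $R_l^2$ differ by at least $c\epsilon$.

In case (ii), take $a=\tilde a=n^{-1/8}$, and thresholds at distances $n^{-1/8}$ and $2n^{-1/8}$ from the critical endpoint. Then $\delta_1\le Cn^{-1/4}$, so $D\le C\epsilon$. By (A10), the values of $R_l^2$ differ by at least $cn^{-3/8}$.

In case (iii), take $a=\tilde a\le a_0$. By Lemma 2 and continuity, there are twins around the critical point at every sufficiently small distance from each other. Choose the distance $c\min(1,\epsilon/a^3)$. Then $\delta_1=0$ and $D\le C\epsilon$. By (A10), the values of $R_l^2$ differ by at least $c\min(a^2,\epsilon/a)$. This proves the lower bound of Proposition 1. At $a=n^{-1/6}$ it gives $n^{-1/3}$ for $R_l^2$. Since $r,\tilde r\le Ca$, it also gives $n^{-1/6}$ for $r$.

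For $r$ in cases (i) and (ii), fix two thresholds with different values of $w$, and take $a=\tilde a=n^{-1/4}$. Then $D\le C\epsilon$ and $|r-\tilde r|\ge cn^{-1/4}$. ∎

### A.5. Proofs of Lemma 3 and Theorem 3

*Proof of Lemma 3.* Twins with the same $a$ have the same $b$. Put $e_y=(w^\dagger)^3k_y^\dagger-w^3k_y$, so that $e_1-e_0=\kappa^\dagger-\kappa$ by (A2).

Under $(a,\Delta)$ use the densities (A8). Under $(a,\Delta^\dagger)$ use (A8) followed by the transformation $x\mapsto x+a^3\zeta(x)$, where $\zeta$ is smooth with compact support. This transformation is increasing for large $n$. It changes a root density $u$ by $-a^3(\zeta u'+\zeta'u/2)+o(a^3)$.

The root densities in (A8) converge to $\sqrt\phi$, with their derivatives, on compact sets. Combining this with (A3) gives, in $L^2$,
$$
\sqrt{\pi_y^\dagger}-\sqrt{\pi_y}=\frac{a^3}2S_y\sqrt\phi+o(a^3),\qquad S_y=\frac{e_y}6H_3+x\zeta-\zeta'.\tag{A11}
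$$

We use the following result of Oosterhoff & van Zwet (1979). Suppose that
$$
4\sum_yn_y\int\Big(\sqrt{\pi_y^\dagger}-\sqrt{\pi_y}\Big)^2\to\nu^2,
$$
and that the same sum, with integrals restricted to $\{|\pi_y^\dagger-\pi_y|\ge\gamma\pi_y\}$, tends to zero for every $\gamma>0$. Then the log likelihood ratio converges in law to $N(-\nu^2/2,\nu^2)$ under $P_n$.

The second condition follows from (A11), because both root densities converge in $L^2$ to the positive function $\sqrt\phi$. The first holds with
$$
\nu^2=L\Big(\frac1\lambda\int S_0^2\phi+\frac1{1-\lambda}\int S_1^2\phi\Big).
$$
The overlap of $P_n$ and $P_n^\dagger$ therefore tends to $2\Phi(-\nu/2)$.

Put $\bar e=(1-\lambda)e_0+\lambda e_1$, and let $\zeta$ be $-\bar eH_2/6$ times a smooth cutoff. Since $xH_2-H_2'=H_3$, widening the cutoff makes $S_y$ tend to $(e_y-\bar e)H_3/6$ in $L^2(\phi)$. As $\int H_3^2\phi=6$, the value of $\nu^2$ tends to $L(\kappa-\kappa^\dagger)^2/6$. ∎

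*Proof of Theorem 3.* For twins, Lemma A1 gives $|w^2-(w^\dagger)^2|\le Cd\le C|\kappa-\kappa^\dagger|$. Since $\kappa$ is bounded, $\Gamma(I)$ is finite. It is positive because $I$ contains twins, and twins have different values of $w$.

Every twin pair in $K$ is a limit of twin pairs with prevalences in $I$, obtained by moving both members towards a critical point lying between them in $K$. So allowing all twins in $K$ does not change $\Gamma(I)$.

*Step 1: lower bound.* Fix twins in $I$ and take $a=hn^{-1/6}$ with $h>0$. Lemma 3, (2) and (A9) give
$$
\liminf n^{1/3}\mathcal R_n(I)\ge h^2|w^2-(w^\dagger)^2|\,\Phi\big(-h^3|\kappa-\kappa^\dagger|/\sqrt{24}\big).
$$
The supremum over $h$ and the twins is $c_0\Gamma(I)$.

*Step 2: the estimator.* Let $\chi(x)=(\gamma_2x^2+\gamma_0)1_J(x)$, with coefficients chosen so that $\int\chi\phi=0$ and $\int\chi H_2\phi=6$. Define $T(q)=\int\chi q\phi$. This functional vanishes on affine functions, so
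$$
T(q_\theta)=a^3\kappa(\Delta)+a^4T(\rho_\theta).
$$
Let $\tilde\theta$ minimize
$$
S(\vartheta)=|T(\hat q)-T(q_\vartheta)|+\frac{\|\hat q-q_\vartheta\|}{\log n}
$$
over $\vartheta\in\Theta$. Let $\tilde R_l^2$ be the corresponding value of (2). It depends only on ranks.

*Step 3: a uniform bound.* We have $S(\tilde\theta)\le S(\theta)\le C\xi\epsilon$. With Theorem 1, this gives
$$
|T(q_{\tilde\theta})-T(q_\theta)|\le C\xi\epsilon,\qquad D=D(\theta,\tilde\theta)\le C\xi\epsilon\log n.\tag{A12}
$$
By Lemma A1(a),
$$
T(q_{\tilde\theta})-T(q_\theta)=a^3\{\kappa(\tilde\Delta)-\kappa(\Delta)\}+O\{(a+D)D\}.\tag{A13}
$$
Lemma A1(c) and $a^3\delta_1\le aD$ now give $a^3d\le C(\xi\epsilon+aD+D^2)$. Also $D^2\le C\xi^2\epsilon$, and $d$ is bounded.

Inequality (A7) holds for any two points of $\Theta$. With $h_n=n^{1/6}a$, it yields
$$
n^{1/3}|\tilde R_l^2-R_l^2|\le C(1+\xi^2)\big\{\min(h_n^2,h_n^{-1})+n^{-1/6}\log n\big\}.\tag{A14}
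$$
By (A6), the normalized loss on the left is uniformly integrable.

*Step 4: reduction to two points.* Take parameters $\theta_n$ along which the normalized risk approaches the limit superior of its maximum. Pass to a subsequence on which $h_n\to h\in[0,\infty]$ and $\Delta_n\to\Delta\in K$. If $h$ is $0$ or $\infty$, the normalized risk tends to zero by (A14). Assume therefore that $0<h<\infty$.

By (A12), $n^{1/6}\tilde a\to h$ and $w'(\tilde\Delta)\to w'(\Delta)$ in probability. By compactness, $\tilde\Delta$ approaches in probability the set of points of $K$ at which $w'$ equals $w'(\Delta)$. If this set is $\{\Delta\}$, the normalized risk tends to zero.

Otherwise the set is $\{\Delta,\Delta^\dagger\}$. Let $B_n$ be the event that $\tilde\Delta$ is closer to $\Delta^\dagger$ than to $\Delta$. Then
$$
n^{1/3}|\tilde R_l^2-R_l^2|=h^2|w^2-(w^\dagger)^2|\,1_{B_n}+o_P(1).
$$
Put $Z_n=\sqrt n\{T(\hat q)-T(q_{\theta_n})\}$. On $B_n$, the inequality $S(\tilde\theta)\le S(\theta_n)$ and (A13) imply
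$$
|Z_n-h^3(\kappa^\dagger-\kappa)|\le|Z_n|+o_P(1).\tag{A15}
$$

*Step 5: the error probability.* Since $a\to0$, the function $O_{\theta_n}$ tends to the identity in $C^1$ on compact subsets of $(0,1)$. Apply Donsker's theorem to the two independent uniform samples in (A5), and note that $n/n_0+n/n_1=1$. It follows that $\sqrt n(\hat q-q_{\theta_n})$ converges weakly on $J$ to $\mathbb B\{\Phi(x)\}/\phi(x)$, where $\mathbb B$ is a Brownian bridge. Hence $Z_n$ converges in law to $N(0,\omega_M^2)$, where
$$
\omega_M^2=\operatorname{var}\Big\{\int_0^Z\chi(x)\,dx\Big\},\qquad Z\sim N(0,1).
$$
By (A15), $\limsup P(B_n)\le\Phi\{-h^3|\kappa-\kappa^\dagger|/(2\omega_M)\}$. Uniform integrability and maximization over $h$ now give
$$
\limsup_{n\to\infty}\ n^{1/3}\sup E|\tilde R_l^2-R_l^2|\le(\omega_M^2/6)^{1/3}c_0\,\Gamma(I).
$$

This bounds $\limsup n^{1/3}\mathcal R_n(I)$ for every $M$. As $M\to\infty$, $(\gamma_2,\gamma_0)\to(3,-3)$. Dominated convergence then gives $\omega_M^2\to\operatorname{var}\{H_3(Z)\}=6$, which completes the proof. ∎
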